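# Limits of consistent reserving in continuous chain-ladder with paid data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the paid-data model of Bischofberger, Hiabu and Isakson (2019): independent claims with one positive payment each, delays independent of accident dates, and a multiplicative conditional mean. If claim sizes are only assumed to have a finite mean, the reserve and the cost-weighted densities are identified, but no estimator of them is consistent throughout the model. We characterize the families of moment conditions that make the reserve estimable. For claim sizes with $p$ moments and conditional mean of order $t^\gamma$ at delay $t$, we find exactly which levels of aggregation make chain-ladder consistent on the whole class. Under Hölder smoothness we obtain the minimax rate for the reserve when $p>1$ and $(p,\gamma)\ne(\infty,0)$. When the mean payment vanishes at an endpoint, finely aggregated chain-ladder and the kernel estimators proposed for this model can be inconsistent even with bounded claims.

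## 1 Introduction

Chain-ladder predicts outstanding liabilities by multiplying past payments with ratios of sums of past payments. Each sum obeys a law of large numbers, so a finite mean appears to be enough for consistency. The difficulty is that the number of ratios grows as the run-off triangle is refined, and the denominators near its corners become small.

For claim counts this does not prevent consistency. The continuous chain-ladder model of Martínez-Miranda et al. (2013) and Hiabu et al. (2016) is a random truncation model as in Woodroofe (1985). The expected number of outstanding claims is determined by the truncation probability, which He and Yang (1998) estimate consistently without smoothness assumptions.

Bischofberger, Hiabu and Isakson (2019), henceforth BHI, extend the model to payments with a finite mean. They interpret development factors as a histogram estimator of a cost-weighted hazard, propose kernel estimators of the cost-weighted densities, and state pointwise central limit theorems. They leave estimation theory for the reserve open, a gap also noted by Calcetero-Vanegas et al. (2023).

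In this paper we show that the gap cannot be closed under a finite mean alone. Any reserve estimator that is consistent for regular portfolios with bounded claims overshoots by an unbounded factor in some portfolio with uniform dates and constant mean claim size. We then determine what further assumptions achieve: when a consistent estimator exists, when chain-ladder is one, and how fast any estimator can converge.

Earlier consistency results for payments concern other regimes. Pešta and Hudecová (2012) characterize consistency of individual development factors in Mack's model. Engler and Lindskog (2024) let the exposure grow in a fixed discrete triangle, with claims of finite variance. Bladt and Christiansen (2026) estimate payment functions under truncation and censoring, with more than two moments and on intervals where the probability of being at risk stays away from zero. We know of no earlier result on the non-existence of consistent estimators in the paid model.

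Our lower bounds use two known ideas. Hiding part of a mean in rare large values goes back to Bahadur and Savage (1956). That device alone excludes only uniform consistency, since the sample mean remains consistent. To exclude pointwise consistency we mislead an estimator infinitely often, in the manner of Gold (1967); see also Le Cam and Schwartz (1960) on the existence of consistent estimators. The triangle allows the two to be combined, because an arbitrarily small hidden amount can change the reserve by an arbitrarily large factor.

Section 2 sets out the model. Section 3 treats the existence of consistent estimators, Section 4 chain-ladder and the kernel estimators, and Section 5 rates of convergence. The appendix contains the proofs.

## 2 Mathematical framework

A claim has delay $T\in[0,1]$, accident date $U\in[0,1]$ and size $Z>0$. Today is time $1$, so the age of the claim is $V=1-U$. We observe $n$ independent triples $(T_i,V_i,Z_i)$, each distributed as $(T,V,Z)$ given $T\le V$. This is the sampling scheme of Assumptions [M1] and [M2] in BHI. Keeping their labels, let $\mathcal P$ be the class of laws with the following properties.

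- **[M3]** $T$ and $U$ have strictly positive continuous densities $f_T,f_U$ on $[0,1]$. The joint density of $(T,U,Z)$ is continuous on $(0,1)^2\times(0,\infty)$, and $E[Z]<\infty$.
- **[CLM1]** $T$ is independent of $U$.
- **[CLM2]** $E[Z\mid T,U]=m_1(T)m_2(U)$, with $m_1,m_2$ positive on $(0,1)$.

Put
$$a(t)=\frac{m_1(t)f_T(t)}{P(T\le V)},\qquad b(v)=m_2(1-v)f_U(1-v),\qquad A(x)=\int_0^xa,\qquad B(x)=\int_x^1b .$$
Expected payments per observed claim have density $a(t)b(v)$ on $\{t\le v\}$. The cost-weighted densities are $\widetilde f_T(t)=a(t)/A(1)$ and $\widetilde f_U(u)=b(1-u)/B(0)$; values at a point refer to continuous versions. The ultimate cost per observed claim is $\Theta=A(1)B(0)$, and the reserve of BHI is
$$r_n=\Big(\frac{\Theta}{E[Z_1]}-1\Big)\sum_{i=1}^nZ_i .$$
Note that $r_n/n\to\Theta-E[Z_1]>0$ almost surely.

We call $\hat r_n$ *consistent on a class* if $\hat r_n/r_n\to1$ in probability under each fixed law of the class. No uniformity is required. Estimators of $r_n$ and of $\Theta$ correspond through $\hat r_n=n\widehat\Theta-\sum_iZ_i$, and consistency means $\widehat\Theta\to\Theta$ in probability.

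The cost at risk and its expectation are
$$\widehat C(x)=n^{-1}\sum_{i=1}^nZ_iI(T_i\le x\le V_i),\qquad C(x)=A(x)B(x).$$
Let $X_i$ be the median of $T_i$, $1/2$ and $V_i$.

**Proposition 2.1.** *Under every law in $\mathcal P$, the distribution of $(T_1,V_1,Z_1)$ determines $\widetilde f_T$, $\widetilde f_U$ and $\Theta$. In particular,*
$$\Theta=C(1/2)\exp E\left[\frac{Z_1I(X_1\ne1/2)}{C(X_1)}\right].\tag{1}$$

**Proof.** Given in Appendix A.1.

Formula (1) is a cost-weighted form of the representation of the truncation probability in He and Yang (1998). For a weight function $w$ and $\rho\ge0$ it suggests the estimator
$$\widehat\Theta_{w,\rho}=\widehat C(1/2)\exp\left\{\frac1n\sum_{i=1}^n\frac{w(X_i)Z_i}{\widehat C(X_i)+\rho}\right\}.\tag{2}$$

For $\gamma\ge0$ we single out two subclasses of $\mathcal P$. In both, $T$ and $U$ are uniform.

- $\mathcal R_\gamma$: $Z$ is bounded, and $m_1(t)/t^\gamma$ and $m_2(u)$ are positive and infinitely differentiable on $[0,1]$.
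- $\mathcal Q_\gamma$: $E[Z\mid T,U]=T^\gamma$. All these laws have $\Theta=2/(1+\gamma)$ and $\widetilde f_U\equiv1$.

**Remark 1** (Assumptions). BHI do not name the domain on which the joint density is continuous. Their simulations use both $\gamma=0$ and $\gamma=1$, the latter through exponential claims with mean $T(U^2-U+1)$. That density is continuous on $[0,1]^2\times(0,\infty)$ but not at $z=0$. Our examples with $\gamma>0$ are continuous on the same set.

## 3 Existence of consistent estimators

The estimators in this section may use the individual data in any way.

**Theorem 3.1.** *Let $\gamma\ge0$.*

1. *If $\hat r_n$ is consistent on $\mathcal R_\gamma$, there is a law in $\mathcal Q_\gamma$ under which $\limsup_n\hat r_n/r_n=\infty$ almost surely.*
2. *Let $0<u<1$. If $\hat f_n\to\widetilde f_U(u)$ in probability under every law in $\mathcal R_\gamma$, there is a law in $\mathcal Q_\gamma$ under which $\liminf_n|\hat f_n|=0$ almost surely, although $\widetilde f_U(u)=1$.*

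*Hence no estimator of $r_n$ or $\widetilde f_U(u)$ is consistent on $\mathcal P$. By symmetry, the same holds for $\widetilde f_T(t)$, $0<t<1$.*

**Proof.** Given in Appendix A.3.

**Remark 2** (Hazard and density). For $0<t<t'<1$, the development factor
$$\frac{A(t')}{A(t)}=\frac{E[Z_1I(T_1\le t',\,V_1\ge t')]}{E[Z_1I(T_1\le t,\,V_1\ge t')]}$$
is consistently estimated on all of $\mathcal P$ by a ratio of sample means. Its logarithm is the integrated cost-weighted hazard between the two delays. Estimability is lost in passing from the hazard to the density, whose normalization involves a corner of the triangle.

We next ask how much more than a finite mean is needed. Call $\varphi:(0,\infty)\to[1,\infty)$ a *gauge* if it is nondecreasing and unbounded. For a nonempty family $\Phi$ of gauges, let $\mathcal P(\Phi)$ consist of the laws in $\mathcal P$ with $E[Z\varphi(Z)]<\infty$ for at least one $\varphi\in\Phi$.

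**Theorem 3.2.** *A reserve estimator consistent on $\mathcal P(\Phi)$ exists if and only if there is a gauge $\varphi_0$ such that, for every $\varphi\in\Phi$, $\varphi_0(z)=O(\varphi(z))$ as $z\to\infty$. In that case (2) is consistent with*
$$w(x)=I(x\ne1/2),\qquad \rho=\rho_n=n^{-1/8}+\varphi_0(n^{1/4})^{-1/2}.$$

**Proof.** Given in Appendix A.4.

Every integrable $Z$ satisfies $E[Z\varphi(Z)]<\infty$ for some gauge. What matters is that one gauge can be named in advance. For instance, $\varphi_0(z)=\log^2(e+z)$ gives $\rho_n$ of order $1/\log n$ and covers all laws with a moment of some order $p>1$.

## 4 Chain-ladder and local polynomial estimators

Divide $[0,1]$ into $d$ periods of deterministic length $h=h_n=1/d$. Claim $i$ has accident period $R_i$, counted backwards from today, and development period $D_i$, where
$$R_i=\lfloor V_i/h\rfloor,\qquad D_i=R_i-\lfloor(V_i-T_i)/h\rfloor .$$
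These are the usual parallelogram cells. Define
$$N_j=\frac1n\sum_iZ_iI(R_i=j),\qquad M_j=\frac1n\sum_iZ_iI(D_i=j),\qquad H_j=\frac1n\sum_iZ_iI(D_i\le j<R_i).$$
The development factors, their products and the chain-ladder estimator are
$$\hat\lambda_j=1+\frac{M_{j+1}}{H_j},\qquad F_j=\prod_{l=j}^{d-2}\hat\lambda_l,\qquad \widehat\Theta^{CL}=\sum_{j=0}^{d-1}N_jF_j,$$
with $0/0=0$ and $0\cdot\infty=0$.

For $1\le p\le\infty$ and $\gamma\ge0$, let $\mathcal P_{p,\gamma}$ consist of the laws in $\mathcal P$ for which $\|Z\|_p<\infty$ and both $m_1(t)/t^\gamma$ and $m_2(u)$ are bounded away from zero and infinity. Put
$$x_n=\max(h_n,n^{-1/2}),\qquad \omega_n=n^{1-1/p}x_n^{1+\gamma}.$$
The decisive condition on the aggregation is the following.

- **[A]** $\liminf_n\omega_n>0$ if $p<\infty$, and $\omega_n\to\infty$ if $p=\infty$.

**Theorem 4.1.** *The chain-ladder reserve is consistent on $\mathcal P_{p,\gamma}$ if and only if $h_n\to0$ and [A] holds. If $h_n\to0$ and [A] fails, there is a law in $\mathcal Q_\gamma$ with $\|Z\|_p<\infty$ under which $\hat r_n^{CL}/r_n$ is not bounded in probability.*

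**Proof.** Given in Appendix A.5.

Thus for $\gamma=0$, arbitrarily fine triangles are safe exactly when $p\ge2$. For $\gamma\ge1$ they are unsafe even with bounded claims.

Now let $h$ be a bandwidth and $K$ a bounded symmetric probability density with compact support. Write $K_h(z)=K(z/h)/h$ and $x=1-u$. The estimators of $\widetilde f_U(u)$ in BHI are
$$\frac1n\sum_i\overline K(x-V_i)\widehat S(V_i)Z_i,\qquad \widehat S(v)=\prod_{V_i\le v}\Big\{1-\frac{Z_i}{n\widehat C(V_i)}\Big\}.\tag{3}$$
With $\alpha_j=\int K_h(x-v)(x-v)^j\widehat C(v)\,dv$, the local constant weight is $\overline K(z)=K_h(z)/\alpha_0$. The local linear weight is $\overline K(z)=K_h(z)(\alpha_2-\alpha_1z)/(\alpha_0\alpha_2-\alpha_1^2)$.

**Proposition 4.2.** *Let $\gamma\ge0$ satisfy $\gamma>1-2/p$ if $1\le p<\infty$, or $\gamma\ge1$ if $p=\infty$. There is a law in $\mathcal Q_\gamma$ with $\|Z\|_p<\infty$ under which both estimators (3) are inconsistent, at every $u\in(0,1)$ and for every deterministic bandwidth sequence $h\to0$.*

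**Proof.** Given in Appendix A.6.

**Remark 3** (The limit theorems of BHI). Take $p=\infty$ and $\gamma=1$, and exchange $T$ and $U$. This gives uniform dates, bounded claims and $E[Z\mid T,U]=U$. The smoothness conditions [S2] and [S3] of BHI hold, their function $l$ being $l(t)=t/2$. With [M3] read as in Remark 1, their Propositions 4.1 and 4.2 therefore need a further hypothesis, and no condition on the upper tail of $Z$ supplies it. The failure lies in the unsmoothed pilot $\widehat S$.

**Remark 4** (Scope). In the counterexamples, typical payments close to an edge of the triangle are much smaller than their conditional mean. We make no claim of inconsistency for the exponential designs simulated by BHI.

## 5 Optimal rates

Let $s>0$, $1<p\le\infty$ and $\gamma\ge0$, with $(p,\gamma)\ne(\infty,0)$. Let $\mathcal H$ consist of the laws in $\mathcal P$ such that

- $\|Z\|_p\le L$;
- $f_T$, $f_U$, $a(t)/t^\gamma$ and $b$ take values in $[1/L,L]$;
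- $a(t)/t^\gamma$ and $b$ have Hölder norm of order $s$ at most $L$.

With $p'=p/(p-1)$, and $p'=1$ for $p=\infty$, put
$$\kappa=\max(2,p'),\qquad \varepsilon=\varepsilon_n=n^{-1/\{s\kappa+(2+\gamma)p'\}}.$$

Our estimator discards the corners and extrapolates into them. Let $\psi$ be the polynomial of degree less than $s$ with $\int_1^2y^j\psi(y)\,dy=\int_0^1y^j\,dy$ for all integers $0\le j<s$. Set $w(1/2)=0$, $w(1-x)=w(x)$ and
$$w(x)=I(x\ge\varepsilon)+\psi(x/\varepsilon)I(\varepsilon\le x\le2\varepsilon),\qquad x<1/2.\tag{4}$$

**Theorem 5.1.** *For these parameters and $L\ge L_0(s,p,\gamma)$, the minimax rate in probability for the relative error of the reserve on $\mathcal H$ is*
$$\varepsilon_n^{s+1}=n^{-(s+1)/\{s\kappa+(2+\gamma)p'\}},$$
*in the following sense.*

1. *There is $c>0$ such that, for all large $n$,*
$$\inf_{\hat r_n}\sup_{P\in\mathcal H}P\big(|\hat r_n/r_n-1|\ge c\,\varepsilon_n^{s+1}\big)\ge c .$$
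*The same lower bound holds for the absolute error in estimating $\widetilde f_U(u)$ at a fixed $u\in(0,1)$.*
2. *The estimator (2) with weight (4) and $\rho=0$ satisfies $\hat r_n/r_n-1=O_p(\varepsilon_n^{s+1})$ uniformly on $\mathcal H$.*

**Proof.** Given in Appendix A.7.

The rate is polynomially slower than $n^{-1/\kappa}$, which the sample mean attains under the same moment bound. Table 1 lists some cases. In its last row, no estimator of $\widetilde f_U(u)$ reaches the usual rate $n^{-2/5}$ uniformly, although claims are bounded and $u$ is an interior point.

| $\gamma$ | $p$ | Chain-ladder is consistent iff $h\to0$ and | Minimax rate, $s=2$ |
|---|---|---|---|
| 0 | 3/2 | $\liminf n^{1/3}h>0$ | $n^{-1/4}$ |
| 0 | 2 | (no further condition) | $n^{-3/8}$ |
| 1 | 2 | $\liminf n^{1/4}h>0$ | $n^{-3/10}$ |
| 1 | $\infty$ | $n^{1/2}h\to\infty$ | $n^{-3/7}$ |
| 2 | $\infty$ | $n^{1/3}h\to\infty$ | $n^{-3/8}$ |

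*Table 1: Special cases of Theorems 4.1 and 5.1.*

## A Proofs

The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to a positive constant. We fix an infinitely differentiable nonincreasing function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

### A.1 Proof of Proposition 2.1

The measures $E[Z_1I(V_1\in dx)]$ and $E[Z_1I(T_1\in dx)]$ have densities $Ab$ and $aB$. Dividing by $C$ identifies $b/B=-(\log B)'$ and $a/A=(\log A)'$. These determine $B/B(0)$ and $A/A(1)$, and hence both densities.

We have $X_1=V_1$ when $V_1<1/2$, $X_1=T_1$ when $T_1>1/2$, and $X_1=1/2$ otherwise. So for bounded $w$ with $w(1/2)=0$,
$$E\left[\frac{w(X_1)Z_1}{C(X_1)}\right]=\int_0^{1/2}w\,\frac bB+\int_{1/2}^1w\,\frac aA.\tag{5}$$
For $w(x)=I(x\ne1/2)$ the right side is $\log\{\Theta/C(1/2)\}$. ∎

### A.2 Two tools

The first is a standard maximal inequality.

**Lemma A.1.** *For i.i.d. real pairs $(Y_i,S_i)$ and $1\le r\le2$,*
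$$E\sup_x\Big|\frac1n\sum_iY_iI(S_i\le x)-E[Y_1I(S_1\le x)]\Big|\le4n^{1/r-1}\|Y_1\|_r .$$
*The same holds with $S_i<x$.*

**Proof.** Symmetrization with random signs costs a factor $2$. Given the data, order the terms by $S_i$. By Doob's $L^2$ inequality, the largest absolute partial sum has expectation at most $2(\sum Y_i^2)^{1/2}\le2(\sum|Y_i|^r)^{1/r}$. Jensen's inequality finishes the proof. ∎

The lemma applies to $\widehat C$ because $I(T_i\le x\le V_i)=I(T_i\le x)-I(V_i<x)$.

The second tool produces laws in $\mathcal Q_\gamma$. Take independent variables $T,V,W,J_1,J_2,\dots$, where $T,V$ are uniform, $W$ has mean one and a continuous density vanishing outside $[1/2,3/2]$, and $J_k$ is Bernoulli with parameter $q_k>0$. Let $\theta_k:[0,1]^2\to(0,1]$ be continuous. Assume that, for each $t_0>0$, all but finitely many $\theta_k$ equal one on $\{t\ge t_0\}$. Put
$$\xi_k=\theta_k(T,V)+\{1-\theta_k(T,V)\}\frac{J_k}{q_k},\qquad Z=T^\gamma W\prod_{k\ge1}\xi_k .\tag{6}$$
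Given $(T,V)$, the $\xi_k$ are independent with mean one, and $0<\xi_k\le1/q_k$. Hence $E[Z\mid T,V]=T^\gamma$.

On $\{t\ge t_0\}$ the density is a finite mixture of continuously rescaled densities of $W$, so it is continuous. The law therefore lies in $\mathcal Q_\gamma$. Moreover, the density of $\sigma W$ at $z>0$ is $\lesssim\sigma/z^2$ uniformly in $\sigma>0$. The joint density is thus $\lesssim t^\gamma/z^2$, which gives the continuity at $t=0$ stated in Remark 1.

After truncation, $(T_i,V_i)$ has density $2$ on $\{t\le v\}$, and each observed claim has its own independent copies of $W,J_1,J_2,\dots$.

### A.3 Proof of Theorem 3.1

We choose $\varepsilon_k$, $\theta_k$, $n_k$ and $q_k$ recursively, starting from $\varepsilon_0=q_0=1$ and $n_0=0$. At stage $k$, take an integer $j_k$ with
$$\varepsilon_k=2^{-j_k}\le\min(\varepsilon_{k-1}/2,\;q_{k-1}),\tag{7}$$
and set
$$\beta_k(v)=1+\varepsilon_k^{-2}\chi(v/\varepsilon_k),\qquad \theta_k(t,v)=\min\{1,\beta_k(v)/\beta_k(t)\}.$$
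Then $\theta_k=1$ for $t\ge\varepsilon_k$. Since $\beta_k$ is nonincreasing, $\theta_k(t,v)=\beta_k(v)/\beta_k(t)$ on the observed triangle.

Let $P_k$ be the law with uniform dates and claim size
$$Z^{(k)}=T^\gamma W\,\frac{\beta_k(V)}{\beta_k(T)}\prod_{l<k}\xi_l .$$
This size is bounded and has conditional mean $\{T^\gamma/\beta_k(T)\}\beta_k(V)$. So $P_k\in\mathcal R_\gamma$. As $\int_0^1\beta_k\ge1/(2\varepsilon_k)$,
$$\Theta(P_k)=2\int_0^1\frac{t^\gamma}{\beta_k(t)}\,dt\int_0^1\beta_k(v)\,dv\ \ge\ \frac1{\varepsilon_k}\int_{1/2}^1t^\gamma\,dt\ \longrightarrow\ \infty .$$
By consistency under $P_k$, there is a least $n_k>n_{k-1}$ such that
$$P_k\big\{\widehat\Theta_{n_k}<\Theta(P_k)/2\big\}\le2^{-k}.\tag{8}$$
Only now do we choose $q_k=2^{-k}/n_k$. This is legitimate because $P_k$ does not involve $q_k$.

Let $Q\in\mathcal Q_\gamma$ be the law (6) built from all stages. On the observed triangle, $Z=Z^{(k)}$ unless $J_k=1$ or $T<\varepsilon_{k+1}$. Samples of size $n_k$ from $Q$ and $P_k$ can therefore be coupled so that they differ with probability at most
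$$n_k(q_k+2\varepsilon_{k+1})\le3\cdot2^{-k}.$$
The event in (8) thus has $Q$-probability at most $4\cdot2^{-k}$. By the Borel–Cantelli lemma, $\widehat\Theta_{n_k}\to\infty$ almost surely under $Q$. This proves part 1.

For part 2, take $\varepsilon_1<1-u$. Under $P_k$ we then have $\widetilde f_U(u)=1/\int_0^1\beta_k\le2\varepsilon_k$. Replace the event in (8) by $\{|\hat f_{n_k}|>3\varepsilon_k\}$ and argue in the same way. ∎

### A.4 Proof of Theorem 3.2

*Sufficiency.* Every law in $\mathcal P(\Phi)$ has $E[Z_1\varphi_0(Z_1)]<\infty$. Truncate the claims at $n^{1/4}$ and apply Lemma A.1 with $r=2$:
$$E\sup_x|\widehat C(x)-C(x)|\le8n^{-1/4}+\frac{2E[Z_1\varphi_0(Z_1)]}{\varphi_0(n^{1/4})}=o(\rho_n).$$
Fix $\eta>0$. With probability tending to one, $C\le\widehat C+\rho_n\le C+\eta$ everywhere. The exponent in (2) then lies between
$$\frac1n\sum_i\frac{w(X_i)Z_i}{C(X_i)+\eta}\qquad\text{and}\qquad\frac1n\sum_i\frac{w(X_i)Z_i}{C(X_i)}.$$
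Both converge to their expectations, which are finite by (1). Letting $\eta\downarrow0$ and using monotone convergence gives $\widehat\Theta_{w,\rho_n}\to\Theta$ in probability.

*Necessity.* Suppose that an estimator is consistent on $\mathcal P(\Phi)$ and that no gauge has the stated property. Since $\mathcal R_0\subset\mathcal P(\Phi)$, the construction of A.3 applies with $\gamma=0$. Its first $k$ stages are determined by $j_1,\dots,j_k$, and so is the bound
$$Z\le\bar z(j_1,\dots,j_k):=\tfrac32\prod_{l\le k}q_l^{-1}\qquad\text{on }\{T\ge\varepsilon_{k+1}\}.$$
There are countably many finite sequences $(j_1,\dots,j_{k-1})$ obeying (7). Each gives a function $j\mapsto\bar z(j_1,\dots,j_{k-1},j)$, defined for all large $j$. By diagonalization, some strictly increasing sequence of positive integers $z^*(j)$ eventually dominates each of these functions.

Define the gauge $\varphi_0(z)=\min\{j\ge1:z^*(j)\ge z\}$. By assumption, some $\varphi\in\Phi$ satisfies $\varphi(z)\le\varphi_0(z)$ for arbitrarily large $z$. For such $z$ and $j=\varphi_0(z)-1$ we have $z^*(j)<z$. Hence
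$$\varphi(z^*(j))\le j+1\quad\text{for infinitely many }j .$$
Run the construction with each $j_k$ taken from this infinite set, and so large that (7) holds and $\bar z(j_1,\dots,j_k)\le z^*(j_k)$. Splitting according to $\varepsilon_{k+1}\le T<\varepsilon_k$ and using $E[Z\mid T]=1$ gives
$$E_Q[Z\varphi(Z)]\le\varphi(3/2)+\sum_k2^{-j_k}(j_k+1)<\infty .$$
So $Q\in\mathcal P(\Phi)$. But the estimator is inconsistent under $Q$, a contradiction. ∎

### A.5 Proof of Theorem 4.1

*Preliminaries.* Writing $\operatorname{frac}$ for the fractional part, we have
$$D_i=\lceil T_i/h-\operatorname{frac}(V_i/h)\rceil .\tag{9}$$
In particular $|D_ih-T_i|<h$ and $0\le D_i\le R_i$. Put $j^*=\lfloor d/2\rfloor$ and $G_j=H_j+N_j$. Then also $G_{j+1}=H_j+M_{j+1}$, so
$$H_j\hat\lambda_j=G_{j+1}\quad\text{whenever }\hat\lambda_j<\infty .\tag{10}$$

Suppose $h\to0$. By the strong law and monotonicity, the functions $n^{-1}\sum_iZ_iI(D_ih\le x)$ and $n^{-1}\sum_iZ_iI(R_ih\le x)$ converge uniformly, almost surely, to $\int_0^xaB$ and $\int_0^xAb$. Their jumps are the $M_j$ and $N_j$, and their difference at $jh$ is $H_j$. Thus, almost surely,
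$$\max_j|H_j-C(jh)|\to0,\qquad\max_j(M_j+N_j)\to0,\qquad G_{j^*}\to C(1/2).\tag{11}$$

*Sufficiency.* Assume $h\to0$ and [A]. This forces $p>1$. For $0\le j\le d-2$ define
$$(\Delta_j,\ell_j,\gamma_j)=\begin{cases}(N_j,\ (j+\tfrac12)h,\ \gamma),&j<j^*,\\ (M_{j+1},\ 1-(j+1)h,\ 0),&j\ge j^*.\end{cases}$$
Fix $\delta\in(0,1/2)$. The implied constants below do not depend on $\delta$.

*Step 1: truncation.* There are levels $\tau_n$ with
$$\tau_n=o(nx_n^{1+\gamma}),\qquad E[Z_1I(Z_1>\tau_n)]=o(x_n^{1+\gamma}).$$
For $p=\infty$ take $\tau_n=\|Z\|_\infty$. For $p<\infty$, fix $\zeta>0$ and let $\tau=\zeta nx_n^{1+\gamma}=\zeta n^{1/p}\omega_n\to\infty$. Then
$$x_n^{-1-\gamma}E[Z_1I(Z_1>\tau)]\le\zeta^{1-p}\omega_n^{-p}E[Z_1^pI(Z_1>\tau)]\to0 .$$
Now let $\zeta$ decrease to zero sufficiently slowly.

*Step 2: denominators.* The set $S=\{v\in[1/2,1]:\operatorname{frac}(v/h)\ge1/2\}$ has measure at least $1/4$. For $x\le1/2$ put
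$$\underline H_0(x)=\frac1n\sum_iZ_iI(T_i\le x,\,V_i\in S),\qquad \underline H_1(x)=\frac1n\sum_iZ_iI(T_i\le\tfrac14,\,V_i\ge1-x).$$
By (9), $H_j\ge\underline H_0(\ell_j)$ for $j<j^*$ and $H_j\ge\underline H_1(\ell_j)$ for $j\ge j^*$.

Delete the claims above $\tau_n$ from $\underline H_0(x)$. For large $n$ and all $x\ge\delta x_n$, what remains has mean $\nu\gtrsim x^{1+\gamma}$ and variance at most $\tau_n\nu/n$. By Chebyshev's inequality it falls below $\nu/2$ with probability $\lesssim\tau_n/(nx^{1+\gamma})$. The sum of these bounds over $x=2^l\delta x_n$, $l\ge0$, tends to zero. The same argument applies to $\underline H_1$, with $x$ in place of $x^{1+\gamma}$. Both functions are nondecreasing, so with probability tending to one,
$$H_j\gtrsim\ell_j^{1+\gamma_j}\quad\text{whenever }\ell_j\ge\delta x_n .\tag{12}$$

*Step 3: numerators.* A claim counted in $\Delta_j$ has $V_i<2\ell_j$ if $j<j^*$, and $T_i>1-2\ell_j$ otherwise. Since $\ell_j\ge h/2$, the case $\ell_j<\delta x_n$ requires $x_n=n^{-1/2}$. Also $P(V_1<y)+P(T_1>1-y)\lesssim y^2$. Hence, outside an event of probability $\lesssim\delta^2$,
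$$\Delta_j=0\quad\text{whenever }\ell_j<\delta x_n .\tag{13}$$
Furthermore $E[N_j]=\int_{jh}^{(j+1)h}Ab$ and $E[M_{j+1}]\le\int_{jh}^{(j+2)h}aB$, so
$$E[\Delta_j]\lesssim h\,\ell_j^{1+\gamma_j}.\tag{14}$$

*Step 4: conclusion.* Suppose (12) and (13) hold, and let $j_0<j^*$ be the first index with $\ell_{j_0}\ge\delta x_n$. Rows before $j_0$ are empty, and $\hat\lambda_j<\infty$ for $j\ge j_0$. By (10), $N_jF_j=G_jF_j-G_{j+1}F_{j+1}$, where the last term is zero for $j=d-1$. Summing and using (10) again,
$$\widehat\Theta^{CL}=G_{j_0}F_{j_0}=G_{j^*}\prod_{j=0}^{d-2}\Big(1+\frac{\Delta_j}{H_j}\Big).$$
Fix a small $\eta>0$. By (12) and (14), $\sum_{\ell_j<\eta}\log(1+\Delta_j/H_j)$ is bounded on this event by a variable with mean $\lesssim\eta+h$. By (11) and the uniform convergence preceding it,
$$\sum_{\ell_j\ge\eta}\log\Big(1+\frac{\Delta_j}{H_j}\Big)\to\int_\eta^{1/2}\frac bB+\int_{1/2}^{1-\eta}\frac aA .$$
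Let $n\to\infty$ and then $\eta,\delta\downarrow0$. By (1) and (5), $\widehat\Theta^{CL}\to\Theta$ in probability.

*Necessity of $h\to0$.* Otherwise $h$ is constant along a subsequence. Take uniform dates and $Z=T^\gamma W$, with $b\equiv1$. By (9), for $j\le l$,
$$E[Z_1I(R_1=l,\,D_1\le j)]=\int_{jh}^{(j+1)h}A=:c_j .$$
Along the subsequence, $N_j\to c_j$ and $\hat\lambda_j\to c_{j+1}/c_j$. Hence $\widehat\Theta^{CL}\to c_{d-1}/h<A(1)=\Theta$.

*Necessity of [A].* Suppose $h\to0$ and [A] fails. Let $y_n$ be the smallest multiple of $h_n$ that is at least $n^{-1/2}$, so that $x_n\le y_n\le2x_n$. Choose an increasing sequence $n_k>64$ such that

- the intervals $\Sigma_k=(1/(2n_k),\,2y_{n_k})$ are disjoint subsets of $(0,1/4)$;
- $\sum_k\omega_{n_k}^p<\infty$ if $p<\infty$, and $\sup_k\omega_{n_k}<\infty$ if $p=\infty$.

At stage $k$ write $n=n_k$ and $y=y_{n_k}$, and put $q_k=1/(ny)$ and $\eta_k=y^\gamma/(kn)$. Take a continuous $\theta_k$ with values in $[\eta_k,1]$ such that
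$$\theta_k=\eta_k\ \text{ if }1/n\le t\le y\le v,\qquad\theta_k=1\ \text{ if }t\notin\Sigma_k\text{ or }v\le y/2 .$$
The two sets are closed and disjoint, so $\theta_k$ exists. Define $Z$ by (6).

Outside the intervals $\Sigma_k$ we have $Z\le3/2$. On $\{T\in\Sigma_k\}$ only $\xi_k$ can differ from one, so $Z\lesssim ny^{1+\gamma}$ there. This is bounded in $k$ when $p=\infty$. For $p<\infty$,
$$E[Z^pI(T\in\Sigma_k)]\lesssim(ny^{1+\gamma})^{p-1}y^{1+\gamma}\lesssim\omega_{n}^p .$$
In both cases $\|Z\|_p<\infty$.

Let $\mathcal E_k$ be the event that, among the first $n=n_k$ claims,

- none has $T<1/n$, and none has both $T\le y\le V$ and $J_k=1$;
- at least one, with size $Z_*$ and age $V_*$, has $y/8\le T\le y/4\le V\le y/2$.

A single claim is of an excluded kind with probability at most $4/n$. It is of the required kind with probability $y^2/16\ge1/(16n)$. The kinds are disjoint, so
$$P(\mathcal E_k)\ge(1-4/n)^n(1-e^{-1/16})\gtrsim1 .$$
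On $\mathcal E_k$ we have $\widehat C(y)\le3\eta_k/2$ and $Z_*\ge(y/8)^\gamma/2$. Therefore
$$n\widehat C(y)/Z_*\lesssim1/k .\tag{15}$$

Let $j=y/h-1<j^*$. Then $H_j\le\widehat C(y)$, and the starred claim lies in a row with index at most $j$. All development factors are at least one, so $\widehat\Theta^{CL}\ge Z_*F_j/n$. Either $F_j=\infty$, or repeated use of (10) and $G_l\ge H_l$ gives $H_jF_j\ge G_{j^*}$. By (15), $\widehat\Theta^{CL}\gtrsim kG_{j^*}$ on $\mathcal E_k$. In view of (11), the estimator is not bounded in probability. ∎

### A.6 Proof of Proposition 4.2

The hypothesis says that [A] fails with $x_n=n^{-1/2}$. Use the law just constructed, with $y_n=n^{-1/2}$. It does not depend on $u$ or on the bandwidth.

On $\mathcal E_k$, let $V_*=v_1<\dots<v_m<y$ be the observed ages in $[V_*,y]$; ties have probability zero. The factor of $\widehat S$ at $v_l$ is $\widehat C(v_l+)/\widehat C(v_l)$. Between observed ages, $\widehat C$ is nondecreasing. Hence, by (15),
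$$\widehat S(y)\le\prod_{l=1}^m\frac{\widehat C(v_l+)}{\widehat C(v_l)}\le\frac{\widehat C(y)}{\widehat C(v_1)}\le\frac{n\widehat C(y)}{Z_*}\lesssim\frac1k .$$

Since $\widehat C\to C$ uniformly, $\alpha_j=h^j\{C(x)\int z^jK(z)\,dz+o_p(1)\}$. For both estimators this gives $|\overline K|\lesssim K_h$ with probability tending to one. Also $n^{-1}\sum_iK_h(x-V_i)Z_i$ has bounded expectation, because $Ab$ is bounded.

For large $k$, all ages entering (3) exceed $y$. The absolute value of (3) is then at most $\widehat S(y)\,O_p(1)$. Along $n_k$ it is therefore below $1/2$ with probability bounded away from zero, whereas $\widetilde f_U(u)=1$. ∎

### A.7 Proof of Theorem 5.1

Constants here depend only on $s,p,\gamma,L$. The restriction on $(p,\gamma)$ gives $(2+\gamma)p'>\kappa$.

Suppose $|Y_1|\lesssim Z_1$ and $E|Y_1|\lesssim\nu$. Then the bound of Lemma A.1, with $r=\min(p,2)$, is
$$\lesssim\nu\,(n\nu^{p'})^{-1/\kappa}.\tag{16}$$
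For $p\le2$ this expression is simply $n^{-1/p'}$. For $p>2$ it follows from Hölder's inequality $E[Y_1^2]\le(E|Y_1|)^{2-p'}\|Y_1\|_p^{p'}$.

In particular, $n^{-1}\sum_iZ_i$ and $\widehat C(1/2)$ have errors $O_p(n^{-1/\kappa})=o_p(\varepsilon^{s+1})$. Uniformly on $\mathcal H$ it follows that
$$(\hat r_n-r_n)/n=\widehat\Theta-\Theta+o_p(\varepsilon^{s+1}),\qquad r_n/n=\Theta-E[Z_1]+o_p(1).$$
The quantity $\Theta-E[Z_1]=\iint_{t>v}a(t)b(v)\,dt\,dv$ is bounded away from zero and infinity. It suffices to treat $\Theta$.

*Lower bound.* Put $\delta=\varepsilon^s$. Let $\sigma=1/2$ if $p\ge2$ and $\sigma=\delta$ if $p<2$. Set
$$q=\frac{\sigma^2}{n\varepsilon^2\delta^2},\qquad\theta=\chi(V/\varepsilon)\,\chi\big(T/(2\varepsilon)\big).$$
Then $\varepsilon^2q=\varepsilon^{(2+\gamma)p'}/4$ for $p\ge2$, and $\varepsilon^2q=\varepsilon^{(s+2+\gamma)p'}$ for $p<2$. In particular $q\to0$.

For $j=0,1$ and large $n$, let $P_j$ have uniform dates and
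$$Z=T^\gamma W\big[1-\sigma\theta+\sigma\theta J/q+j\delta\{\chi(V/\varepsilon)-\theta\}\big],$$
where $W$ is as in A.2 and $J$ is an independent Bernoulli variable with parameter $q(1+j\delta/\sigma)$. The size is positive, its density is continuous as in A.2, and
$$E[Z\mid T,V]=T^\gamma\{1+j\varepsilon^s\chi(V/\varepsilon)\}.$$
The last factor has bounded Hölder norm of order $s$. The contribution of $J$ to $Z$ has $L^p$ norm
$$\lesssim\varepsilon^\gamma\,\frac\sigma q\,(\varepsilon^2q)^{1/p}=\sigma\varepsilon^{2+\gamma}(\varepsilon^2q)^{-1/p'}\lesssim1,$$
and the remaining terms are bounded. So $P_0,P_1\in\mathcal H$ for $L\ge L_0$. Their values of $\Theta$ differ by $\gtrsim\varepsilon^{s+1}$. So do their values of $\widetilde f_U(u)$, once $\varepsilon<1-u$.

On the observed triangle, $\theta=\chi(V/\varepsilon)$. An observation is therefore the same function of $(T,V,W,JI(V<\varepsilon))$ under both laws. We have $P(V_1<\varepsilon)=\varepsilon^2$, and Kullback–Leibler divergence is at most $\chi^2$ divergence. The divergence of the sample under $P_1$ from that under $P_0$ is thus at most
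$$n\varepsilon^2\,\frac{(q\delta/\sigma)^2}{q(1-q)}=\frac1{1-q}\le2 .$$
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge\frac12e^{-2}$ (Tsybakov 2009, Lemma 2.6). Applying this to the test that picks the parameter value nearer to the estimate proves part 1.

*Upper bound.* The function $b/B$ has bounded Hölder norm of order $s$ on $[0,1/2]$, as does $a/A$ on $[1/2,1]$. On $[0,1/2)$, the bounded function $w-1$ is supported in $[0,2\varepsilon]$ and is orthogonal to all polynomials of degree less than $s$. The same holds at the other end. Taylor's formula and (5) give
$$E[w(X_1)Z_1/C(X_1)]=\log\{\Theta/C(1/2)\}+O(\varepsilon^{s+1}).\tag{17}$$

Cover $[\varepsilon,1/2)$ by the intervals $[y/2,y)$ with $y=2^{-l}\in[\varepsilon,1/2]$. Define
$$\Gamma_y=\sup_{y/2\le x<y}\Big|\frac{\widehat C(x)}{C(x)}-1\Big|,\qquad \Lambda_y=\frac1n\sum_i\frac{w(X_i)Z_i}{C(X_i)}I(y/2\le X_i<y).$$
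Let $\overline\Lambda_y$ be the same sum with $|w|$ in place of $w$, and $\widehat\Lambda_y$ the same sum with $\widehat C$ in place of $C$. Put
$$e(y)=(ny^{(2+\gamma)p'})^{-1/\kappa}=\varepsilon^s(\varepsilon/y)^{(2+\gamma)p'/\kappa}.$$

On $[y/2,y)$ we have $C\gtrsim y^{1+\gamma}$. There $\widehat C$ involves only claims with $T_i\le y$, and $E[Z_1I(T_1\le y)]\lesssim y^{1+\gamma}$. The sums $\Lambda_y,\overline\Lambda_y$ involve only claims with $V_i<y$, and $E[Z_1I(V_1<y)]\lesssim y^{2+\gamma}$. Hence (16) yields
$$E[\Gamma_y]\lesssim e(y),\qquad E[\overline\Lambda_y]\lesssim y,\qquad E|\Lambda_y-E\Lambda_y|+E|\overline\Lambda_y-E\overline\Lambda_y|\lesssim y\,e(y).$$
The probability that some $\Gamma_y$ exceeds $1/2$ is $\lesssim\sum_ye(y)\lesssim\varepsilon^s$. Otherwise $|\widehat\Lambda_y-\Lambda_y|\le2\Gamma_y\overline\Lambda_y$ for every $y$, and so
$$|\widehat\Lambda_y-E\Lambda_y|\le|\Lambda_y-E\Lambda_y|+|\overline\Lambda_y-E\overline\Lambda_y|+2\Gamma_yE[\overline\Lambda_y].$$
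The expectations of the right sides sum to $\lesssim\sum_yy\,e(y)\lesssim\varepsilon^{s+1}$, because $(2+\gamma)p'>\kappa$.

The reflection $(t,v)\mapsto(1-v,1-t)$ turns the other corner into this one with $\gamma$ replaced by $0$, which only improves the bounds. Together with (17) and the bound for $\widehat C(1/2)$, this gives $\log\widehat\Theta_{w,0}-\log\Theta=O_p(\varepsilon^{s+1})$ uniformly on $\mathcal H$. ∎
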